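# The interaction order needed to remove zeros from binary MTP2 distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A binary MTP2 distribution with pairwise factors is known to be a limit of strictly positive MTP2 distributions with pairwise factors. We determine how this statement fails at higher order. Consider the least $k$ such that every MTP2 law on $n$ bits with factors on at most $d$ variables is a limit of strictly positive MTP2 laws on the same bits with factors on at most $k$ variables. For each fixed $d\ge3$, this number is $n^{1/2+o(1)}$. For each fixed $d\ge4$, it lies between constant multiples of $\sqrt n$ and $\sqrt{n\log n}$. The failure also occurs in total variation. For some $c>0$ and all large $n$, there is an MTP2 law with three-way factors at distance at least $1-n^{-c}$ from every strictly positive MTP2 law of order at most $n^c$.

## 1 Statement and relation to prior work

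Give $\Omega=\{0,1\}^n$ its coordinate order. A mass function $p$, possibly with zeros, is MTP2 when
$$p(x\wedge y)\,p(x\vee y)\ge p(x)\,p(y)\qquad(x,y\in\Omega).$$
It has *order at most $d$* when
$$p(x)=\prod_{|J|\le d}\psi_J(x_J),\qquad \psi_J\text{ finite and nonnegative}.$$
Let $\mathcal F(n,d)$ be the set of MTP2 laws of order at most $d$, and let $\mathcal P(n,d)$ be its strictly positive part. The individual factors need not be MTP2. We identify functions on $\Omega$ with multilinear polynomials. Thus $q\in\mathcal P(n,k)$ exactly when $\log q$ is supermodular of degree at most $k$. With closure taken in the probability simplex, put
$$K_d(n)=\min\{k:\ \mathcal F(n,d)\subseteq\overline{\mathcal P(n,k)}\}.$$

The starting point is [1, Theorem 1], which answers a closure question of Lauritzen [2]. It says that the binary MTP2 laws with unary and edge factors on a graph are the limits of positive attractive Ising laws on that graph. In particular, $K_2(n)\le2$. At order three, no bound independent of $n$ holds, even though the approximating factors may be placed on arbitrary sets of coordinates.

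**Theorem 1.** *There are absolute constants $c,C>0$ such that, for $3\le d\le n$,*
$$\sqrt n\,e^{-C\sqrt{\log n}}\ \le\ K_d(n)\ \le\ C\,d^{3/2}\sqrt{n\log n},$$
*and $K_d(n)\ge c\sqrt n$ when $d\ge4$. Hence $K_d(n)=n^{1/2+o(1)}$ for every fixed $d\ge3$.*

**Theorem 2.** *There is $c>0$ such that, for all sufficiently large $n$, some $p\in\mathcal F(n,3)$ satisfies*
$$\tfrac12\sum_x|p(x)-q(x)|\ \ge\ 1-n^{-c}$$
*for every $q\in\mathcal P(n,k)$ with $k\le n^c$.*

Neither theorem allows hidden variables. The exponent in Theorem 2 is not optimized.

Geiger, Meek and Sturmfels [3] describe the difference between factorization and limits of factorizations. Kahle and Sullivant [4, Theorem 5.5] show that the two agree for clique factors on natural lattice supports. These results do not require the approximating laws to be MTP2. Without that requirement, the penalty used at the end of Section 4 approximates every member of $\mathcal F(n,d)$, $d\ge2$, by positive laws of order $d$. The families $\mathcal P(n,k)$ are MTP2 exponential families in the sense of Lauritzen, Uhler and Zwiernik [5].

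The underlying problem is to extend a supermodular function from a sublattice to the cube. An extension always exists. The classical construction evaluates the function at the least lattice point above $x$ and adds a penalty [6]; see also [7]. That construction can have degree linear in $n$. We know of no earlier lower bound on the necessary degree that grows with $n$, and no earlier sublinear upper bound for $d\ge3$.

Several tools are borrowed:

- The reduction to a poset and the final support penalty follow [1, Lemma 2].
- The graphs in Section 2 are those of Ruzsa and Szemerédi [8], built from Behrend's sets [9]. Such graphs were used for monotonicity testing in [10].
- Lemma 3 combines the symmetrization method of Nisan and Szegedy [11] with a charging of comparable pairs, as in lower bounds for local monotonicity reconstruction [12].
- The upper bound uses small-error polynomials for OR [13, 14].
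- The last step of Theorem 2 is Erdős's argument for the Littlewood–Offord problem [15].

We identify sets with their indicator vectors. A *square* is a quadruple $x,\ x+e_i,\ x+e_j,\ x+e_i+e_j$. Its *mixed difference* is the sum of the values at the first and last points minus the values at the other two. By telescoping, a function on the upsets of a finite poset is supermodular if and only if its mixed difference is nonnegative on every square of upsets.

## 2 A three-way law from induced matchings

Fix a bipartite graph with parts $A,B$, edge set $E$, neighborhoods $N(v)$, and $\nu=|A|+|B|$ vertices. Let
$$\Lambda=\{x\in\{0,1\}^{A\cup B}:\ x_a\le x_b\ \ (ab\in E)\}.$$
For $a\in A$, $b\in B$ and $ab\in E$ respectively, define
$$x^a=\{a\}\cup N(a),\qquad x^b=(A\cup B)\setminus(\{b\}\cup N(b)),\qquad x^{ab}=x^a-e_b .$$
The point $x^{ab}$ violates only the constraint $x_a\le x_b$. Let $X\subseteq\Lambda$ consist of $0$, $1$, all the $x^v$, and all the $x^{ab}-e_a$.

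**Lemma 3.** *Let $G_v$, $v\in A\cup B$, be nondecreasing functions on $\{0,1\}^{A\cup B}$ of degree at most $k$. Suppose that*
$$|G_v(x)-x_v|\le\tfrac1{20}\quad(x\in X),\qquad G_a(x^{ab})\le G_b(x^{ab})+\tfrac12\quad(ab\in E).$$
*Then $|E|\le3\nu k^2$.*

*Proof.* Since $0,1\in X$, each $G_v$ takes values in an interval of length $11/10$. Starting at $x^v$, flip each coordinate in $N(v)$ independently with probability $\theta$. The expectation of $G_v$ is a polynomial in $\theta$ of degree at most $k$, and it maps $[0,1]$ into the same interval. By A. A. Markov's inequality, its derivative at $0$ has absolute value at most $\frac{11}{10}k^2$. This derivative is the sum of the changes in $G_v$ caused by the single flips.

For each edge we have $x^{ab}\le x^b+e_a$. Therefore
$$\big[G_a(x^a)-G_a(x^a-e_b)\big]+\big[G_b(x^b+e_a)-G_b(x^b)\big]\ \ge\ \tfrac{19}{20}-\tfrac1{20}-\tfrac12=\tfrac25 .$$
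Summing over edges gives $\frac25|E|\le\frac{11}{10}\nu k^2$. ∎

We now construct a cubic function whose supermodular extensions must have such $G_v$ among their discrete derivatives.

Assume that $E$ is partitioned into $r$ induced matchings, and set $T=\nu+r$. Form a list of *stages* $(A_t,B_t)$, $1\le t\le T$, in the following order:

1. $(\{a\},\emptyset)$ for each $a\in A$, at an index called $t_a$;
2. the two vertex classes of each matching;
3. $(\emptyset,\{b\})$ for each $b\in B$, at an index called $t_b$.

Because the matchings are induced, each edge $ab$ has exactly one stage with $a\in A_t$ and $b\in B_t$.

Introduce $2T$ further bits, constrained by $y_1\ge\dots\ge y_T$ and $z_1\le\dots\le z_T$. Their permitted values are the *states* $s=(i,j)\in\Sigma=\{0,\dots,T\}^2$, where $y_t=\mathbf 1[t\le i]$ and $z_t=\mathbf 1[t>j]$. A state increases when $i$ increases or $j$ decreases. The functions
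$$w_a(i,j)=-\mathbf 1[a\in A_t\text{ for some }i<t\le j],\qquad w_b(i,j)=\mathbf 1[b\in B_t\text{ for some }j<t\le i]$$
are nondecreasing in this order. For every $x\in\{0,1\}^{A\cup B}$ and $s\in\Sigma$, set
$$f(x,s)=\sum_{v}x_vw_v(s)+Q(s),\qquad Q=\nu\sum_{t,u}{}'\ y_tz_u. \tag{1}$$
The primed sum omits exactly the pairs $(t,t)$ for which $t$ is a matching stage. Put $S=\Lambda\times\Sigma$.

**Lemma 4.** *The law $p\propto e^f\mathbf 1_S$ belongs to $\mathcal F(\nu+2T,3)$.*

*Proof.* The set $S$ is defined by pairwise implications. A function of $i$ is affine in $y$, and a function of $j$ is affine in $z$. So every function on $\Sigma$ is the restriction of a quadratic, and $f$ is the restriction of a cubic. This gives the factorization.

It remains to check the squares of $S$. For two $x$-coordinates, the mixed difference is zero. For $x_v$ and a state coordinate, it is an increment of $w_v$, hence nonnegative.

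Every other square uses some $y_t$ and some $z_u$. Each $w_v$ has mixed difference at least $-1$, since it is nondecreasing with range in an interval of length one. If $y_tz_u$ occurs in $Q$, its coefficient $\nu$ therefore suffices. Otherwise $t=u$ is a matching stage. The square then has bottom $(t-1,t)$, top $(t,t-1)$, and two diagonal states at which all $w_v$ vanish. Its mixed difference is
$$\sum_{b\in B_t}x_b-\sum_{a\in A_t}x_a, \tag{2}$$
which is nonnegative on $\Lambda$. ∎

**Lemma 5.** *Let $g$ be supermodular of degree at most $k$ on the full cube $\{0,1\}^{\nu+2T}$, and put $\eta=1/(20T)$. Suppose that*
$$|(g-f)(x,s)-(g-f)(x,s')|\le\eta\qquad(x\in X;\ s,s'\in\Sigma). \tag{3}$$
*Then $|E|\le3\nu k^2$.*

*Proof.* Define
$$\begin{aligned}G_a(x)&=(g-Q)(x;t_a,t_a)-(g-Q)(x;t_a-1,t_a),\\ G_b(x)&=(g-Q)(x;t_b,t_b-1)-(g-Q)(x;t_b,t_b).\end{aligned}$$
These functions have degree at most $k$, and they are nondecreasing by supermodularity. With $f$ in place of $g$, they would equal $x_a$ and $x_b$. Thus (3) gives the first hypothesis of Lemma 3.

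For the second, fix an edge $ab$ with matching stage $t$, and write $\delta(s)=(g-f)(x^{ab},s)$. Call two comparable states a *neutral step* if both $w_a$ and $w_b$ agree on them. For a neutral step $s\le s'$, the difference $f(x,s')-f(x,s)$ does not involve $x_a$ or $x_b$. Hence
$$(g-f)(x,s')-(g-f)(x,s)$$
is nondecreasing in these two coordinates. By (3), it lies in $[-\eta,\eta]$ at both $x^{ab}-e_a$ and $x^{ab}+e_b$. Consequently
$$|\delta(s')-\delta(s)|\le\eta\quad\text{on every neutral step}. \tag{4}$$

The matching is induced, so (2) equals $-1$ at $x^{ab}$. Supermodularity of $g$ on that square gives
$$\delta(t,t-1)+\delta(t-1,t)-\delta(t,t)-\delta(t-1,t-1)\ge1. \tag{5}$$

We move these four states by neutral steps.

- The top $(t,t-1)$ is joined to $(t_b,t_b-1)$ through $(T,0)$. All three states have $(w_a,w_b)=(0,1)$.
- The bottom $(t-1,t)$ is joined to $(t_a-1,t_a)$ through $(0,T)$. All three have $(w_a,w_b)=(-1,0)$.
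- For $u\ne t$, the states $(u-1,u-1)$ and $(u,u)$ are joined through $(u-1,u)$ if $a\notin A_u$. Otherwise $b\notin B_u$, and they are joined through $(u,u-1)$. Since $t_a<t<t_b$, this joins $(t-1,t-1)$ to $(t_a,t_a)$ and $(t,t)$ to $(t_b,t_b)$.

At most $2T+2$ steps are used in total. By (4) and (5),
$$\begin{aligned}G_b(x^{ab})-G_a(x^{ab})&=\delta(t_b,t_b-1)+\delta(t_a-1,t_a)-\delta(t_b,t_b)-\delta(t_a,t_a)-1\\&\ge-(2T+2)\eta\ \ge\ -\tfrac12 .\end{aligned}$$
Lemma 3 now applies. ∎

If laws $q\in\mathcal P(\nu+2T,k)$ converge to $p$, then $\log q-f$ converges on $S$ to a constant. So $g=\log q$ eventually satisfies (3), and
$$K_3(\nu+2T)\ge\sqrt{|E|/(3\nu)}. \tag{6}$$

Behrend [9] gives a set $R\subseteq\{1,\dots,m\}$ with no nontrivial three-term arithmetic progression and with $|R|\ge me^{-C\sqrt{\log m}}$. Following [8], let $A$ and $B$ be disjoint copies of $\{1,\dots,2m\}$ and $\{1,\dots,3m\}$. Let $E$ be the union of the edge-disjoint matchings
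$$\{(t+h,\ t+2h):h\in R\},\qquad1\le t\le m.$$
An edge from $t+h$ to $t+2h'$, with $h,h'\in R$, requires $2h'-h\in R$. This forces $h=h'$, so the matchings are induced.

Here $\nu=5m$, $T=6m$ and $|E|=m|R|$. Inequality (6) becomes $K_3(17m)\ge\sqrt{|R|/15}$. The number $K_d(n)$ is nondecreasing in $d$. It is also nondecreasing in $n$: pin the extra coordinates, and condition the approximating laws on those pins. This proves the first lower bound in Theorem 1, after enlarging $C$ to cover small $n$.

## 3 A four-way law without the Behrend loss

One more unit of order lets a linear number of state bits serve all edges of a complete bipartite graph.

**Lemma 6.** *For $m\ge2$, $K_4(4m)\ge\sqrt{m/6}$.*

*Proof.* Take the complete bipartite graph with $|A|=|B|=m$. A state is now an arbitrary pair $(\alpha,\beta)\in\{0,1\}^A\times\{0,1\}^B$, whose cube coordinates are $1-\alpha_a$ and $\beta_b$. Write $i=|\alpha|$, $j=|\beta|$ and $\kappa(t)=(t-1)(t-2)/2$. Define $f=\sum_vx_vw_v+Q$, where
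$$w_a=\binom j3-\alpha_a\kappa(j),\qquad w_b=\beta_b\kappa(i)-\binom i3,$$
$$Q=M\left[(m+1-j)\binom i2+(m+1-i)\binom j2\right].$$
Then $f$ has degree at most four.

The function $\kappa$ is nonnegative on integers. Raising $i$ by one changes $w_b$ by $\beta_b(i-1)-\binom i2\le0$. So $w_b$ is nondecreasing in the cube coordinates, and symmetrically so is $w_a$.

The mixed difference of $Q/M$ is $m+1-j$ for two $\alpha$-coordinates and $m+1-i$ for two $\beta$-coordinates. For the pair $1-\alpha_a,\ \beta_b$, it is $i+j$ evaluated at $\alpha_a=\beta_b=0$. It is therefore at least one except on the squares
$$(e_a,0),\quad(0,0),\quad(e_a,e_b),\quad(0,e_b). \tag{7}$$
On these four states, $Q$ vanishes and $f$ takes the values $-x_a,\ 0,\ 0,\ x_b$. The mixed difference is $x_b-x_a$, which is nonnegative on $\Lambda$. For large $M$, it follows that $p\propto e^f\mathbf 1[x\in\Lambda]$ lies in $\mathcal F(4m,4)$.

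Suppose $p\in\overline{\mathcal P(4m,k)}$. Then some supermodular $g$ of degree at most $k$ satisfies (3), for the present states, with $\eta=1/20$. Put
$$G_a(x)=g(x;0,0)-g(x;e_a,0),\qquad G_b(x)=g(x;0,e_b)-g(x;0,0).$$
These are nondecreasing and satisfy the first hypothesis of Lemma 3.

Fix $a,b$ and some $a'\in A\setminus\{a\}$. Both $w_a$ and $w_b$ vanish along the path
$$(e_a,e_b),\quad(e_a+e_{a'},e_b),\quad(e_{a'},e_b),\quad(e_{a'},0),\quad(0,0).$$
Its four steps are neutral, and the proof of (4) applies unchanged. Since $f$ vanishes at both ends of the path, supermodularity on (7) gives
$$G_b(x^{ab})-G_a(x^{ab})\ \ge\ g(x^{ab};e_a,e_b)-g(x^{ab};0,0)\ \ge\ -4\eta .$$
Lemma 3 yields $m^2\le6mk^2$. ∎

By monotonicity of $K_d(n)$, this proves the lower bound for $d\ge4$.

## 4 Low-degree extension across zero cells

**Lemma 7.** *Let $3\le d\le n$, and let $P$ be a poset with at most $n$ elements. If a polynomial $f$ of degree at most $d$ is supermodular on the upsets of $P$, then it agrees there with a supermodular function on $\{0,1\}^P$ of degree $O(d^{3/2}\sqrt{n\log n})$.*

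*Proof.* We replace each coordinate involved in a violated implication, approximately, by the corresponding coordinate of a random upset. The randomness gives enough slack to absorb the approximation error.

*Step 1: normal form.* On upsets, $x_ux_v=x_u$ whenever $u\prec v$. We may therefore take $f$ multilinear, with every monomial indexed by an antichain. Write $f_{uv}=\partial_u\partial_vf$. This polynomial is zero for comparable $u,v$. For incomparable $u,v$, it involves only the set $P_{uv}$ of elements incomparable with both.

In that case $f_{uv}\ge0$ on every upset. To see this, keep the coordinates in $P_{uv}$, set the elements strictly above $u$ or $v$ to $1$, and set the remaining elements to $0$. The value of $f_{uv}$ is unchanged, and the new point is the bottom of a square of upsets in directions $u,v$.

*Step 2: a stable inequality.* Call $\emptyset$ and the sets $\{v:v\succeq w\}$ and $\{v:v\succ w\}$, $w\in P$, *basic*. Let $W$ be the union of $d$ independent uniform choices from this list of at most $2n+1$ sets. Put $\varepsilon=(5n)^{-2d}$.

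Call a random vector $z\in[0,1]^P$ *admissible* if each $z_v$ is a function of $W_v$ and there is an order-preserving *type* $\tau:P\to\{0,\frac12,1\}$ with
$$z_v=\tau_v\ \text{ when }\tau_v\in\{0,1\},\qquad|z_v-W_v|\le\varepsilon\ \text{ when }\tau_v=\tfrac12 .$$
We claim that every admissible $z$ satisfies
$$\mathbb E\big[\mathbf 1[W_u=\sigma,\,W_v=\sigma']\,f_{uv}(z)\big]\ge0\qquad(u\ne v;\ \sigma,\sigma'\in\{0,1\}). \tag{8}$$

Assume that $u,v$ are incomparable. Obtain $h$ from $f_{uv}$ by substituting the coordinates of type $0$ or $1$. Then $h(U)\ge0$ for every upset $U$, because $\{\tau=1\}\cup(U\cap\{\tau\ge\frac12\})$ is an upset.

The monomials of $h$ are indexed by antichains in $P_{uv}$ of size at most $d-2$. Let the antichain $J$ carry a coefficient of largest absolute value $\mu$. For $I\subseteq J$, consider the upset
$$U_I=I\cup\{w:w\succ j\text{ for some }j\in J\}.$$
The alternating sum $\sum_{I\subseteq J}(-1)^{|J\setminus I|}h(U_I)$ is exactly the coefficient of $J$. Indeed, a contributing monomial must contain $J$ and have its other elements above members of $J$, and the only such antichain is $J$. Hence $h(U_I)\ge2^{-d}\mu$ for some $I$.

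The set $U_I$ is a union of at most $d-2$ basic sets and contains neither $u$ nor $v$. Add the principal upset of $u$ if $\sigma=1$, and that of $v$ if $\sigma'=1$. This changes no coordinate in $P_{uv}$, and $W$ equals the resulting set with probability at least $(2n+1)^{-d}$.

Finally, $h$ has at most $(n+1)^d$ monomials, so $|h(z)-h(W)|\le(n+1)^d\,d\,\varepsilon\mu$. The left side of (8) is therefore at least
$$\mu\big[(4n+2)^{-d}-d(n+1)^d\varepsilon\big]\ge0 .$$

*Step 3: the extension.* For $0<\xi\le1/3$, there is a real polynomial $\pi$ of degree $O(\sqrt{n\log(1/\xi)})$ such that $|\pi(0)-1|\le\xi$ and $|\pi(t)|\le\xi$ for $t=1,\dots,n$. This is the small-error degree bound for OR [13; 14, Theorem 1]. For $\xi<2^{-n}$, exact interpolation suffices. Take $\xi=\varepsilon/(2n+1)$ and
$$\varphi(t)=\frac{\pi(t)+2\xi(n+1-t)}{\pi(0)+2\xi(n+1)}.$$
Then $\varphi$ has degree $\ell=O(\sqrt{dn\log n})$, and
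$$\varphi(0)=1,\qquad\varepsilon\ge\varphi(1)\ge\dots\ge\varphi(n)\ge0 .$$

For $x\in\{0,1\}^P$, put $\lambda_v=\sum_{u\prec v}x_u$ and $\omega_v=\sum_{u\succ v}(1-x_u)$. The number $t_v$ of violated implications involving $v$ is $\lambda_v$ if $x_v=0$, and $\omega_v$ if $x_v=1$. Define
$$z_v(x)=W_v+(x_v-W_v)\varphi(t_v)=\begin{cases}x_v\,\varphi(\omega_v),&W_v=0,\\ 1-(1-x_v)\varphi(\lambda_v),&W_v=1.\end{cases}$$
For each value of $W$, this function is nondecreasing in $x$ and has degree at most $\ell+1$. The vector $z(x)$ is admissible, with type
$$\tau_v(x)=\tfrac12\Big(\min_{u\succeq v}x_u+\max_{u\preceq v}x_u\Big),$$
which is nondecreasing in both $v$ and $x$.

Set $g_0(x)=\mathbb Ef(z(x))$. It has degree at most $d(\ell+1)$. If $x$ is an upset, then $z(x)=x$, so $g_0(x)=f(x)$.

*Step 4: untangled squares.* Call a square with bottom $x$ and directions $i,j$ *tangled* if one of the following holds:

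- $i$ and $j$ are comparable;
- some $v\succ i,j$ has $x_v=0$;
- some $v\prec i,j$ has $x_v=1$.

On an untangled square, each pair $(x_v,t_v)$ depends on at most one of $x_i,x_j$. List the elements for which it depends on $x_i$ as $u_1,u_2,\dots$, and those for which it depends on $x_j$ as $v_1,v_2,\dots$. The lists are disjoint. In each, place greater elements of $P$ before smaller ones.

Form $z^{a,b}$ from $z(x)$ by giving $u_1,\dots,u_a$ their values in $z(x+e_i)$ and $v_1,\dots,v_b$ their values in $z(x+e_j)$. Update the types in the same way. Types are raised from the top of the poset downward, so the types of $z^{a,0}$ and $z^{0,b}$ are order-preserving. The type of $z^{a,b}$ is their maximum. Thus every $z^{a,b}$ is admissible.

By telescoping and multilinearity, the mixed difference of $g_0$ on the square is
$$\sum_{a,b\ge1}\mathbb E\Big[\big(z_{u_a}(x+e_i)-z_{u_a}(x)\big)\big(z_{v_b}(x+e_j)-z_{v_b}(x)\big)\,f_{u_av_b}(z^{a-1,b-1})\Big].$$
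The first two factors are nonnegative functions of $W_{u_a}$ and $W_{v_b}$ respectively. Every summand is therefore nonnegative by (8).

*Step 5: tangled squares.* Let $\chi(t)=\binom t2-nt$. On $\{0,\dots,n\}$, its first differences are at most $-1$ and its second differences equal $1$. The cubic
$$\Pi(x)=\sum_v\big[(1-x_v)\chi(\lambda_v)+x_v\chi(\omega_v)\big]$$
vanishes on upsets.

The term $(1-x_v)\chi(\lambda_v)$ has mixed difference $1-x_v$ for two elements below $v$. Its mixed difference is at least $1$ for $v$ and an element below it, and zero for all other pairs. The other term behaves dually. Hence $\Pi$ is supermodular, with mixed difference at least $1$ on every tangled square. For a sufficiently large constant $M$, the function $g_0+M\Pi$ is the required extension. ∎

Now let $p\in\mathcal F(n,d)$, and reduce to a poset as in [1, Lemma 2]. The support $S$ is a sublattice. Delete the pinned coordinates, and keep one representative from each class of coordinates that are equal on $S$. Order the representatives by $u\preceq v$ when $x_u\le x_v$ on $S$. Then $S$ projects bijectively onto the upsets of this poset $P$.

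Take logarithms of the positive factor entries and extend them arbitrarily to the zero entries. This expresses $\log p$ on $S$ as a polynomial in $x_P$ of degree at most $d$, which is supermodular on upsets. Let $g$ be its extension from Lemma 7.

Let $D(x)$ count the violated pins and the violated implications, using the terms $x_u(1-x_v)$ for all pairs with $x_u\le x_v$ on $S$. Then $-D$ is a supermodular quadratic that vanishes exactly on $S$. The laws
$$q_t(x)\propto\exp\{g(x_P)-tD(x)\}$$
are strictly positive and MTP2, have order at most $\max(2,\deg g)$, and converge to $p$ as $t\to\infty$. This completes the proof of Theorem 1.

## 5 Separation in total variation

*Proof of Theorem 2.* We first give inverse-polynomial mass to all the cells used in Lemma 5, and then take independent copies.

*Step 1: one block.* Apply Section 2 to the complete bipartite graph with $|A|=|B|=m$, taking each edge as a matching. Then $\nu=2m$ and $T=m^2+2m$. Fix $k<\sqrt{m/6}$. Put $\theta=1/(\nu(T^2+1))$, so that $|\theta f|\le1$ on $S$. Define
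$$f_0(x)=-\frac{2\log m}{m}\Big[|x_A|(m-|x_A|)+|x_B|(m-|x_B|)\Big],\qquad p_0\propto e^{\theta f+f_0}\mathbf 1_S .$$
The quadratic $f_0$ is supermodular, so $p_0$ is MTP2 of order at most three. We have $e^{f_0}\ge m^{-2}$ on $X$, and
$$\sum_xe^{f_0(x)}\le\Big(\sum_{j=0}^m\binom mj m^{-\min(j,m-j)}\Big)^2\le4e^2 .$$
Thus every cell of $Y=X\times\Sigma$ has mass at least $\rho=1/(4e^4m^2(T+1)^2)$. The set $Y$ contains the all-zero and all-one configurations, and $|Y|\le1/\rho$.

Put $\gamma=\theta/(40T)$. Every supermodular $g$ of degree at most $k$ has some $v\in Y$ with
$$|(g-\log p_0)(v)-(g-\log p_0)(0)|>\gamma. \tag{9}$$
Otherwise $g/\theta$ would satisfy (3), and Lemma 5 would give $m^2\le6mk^2$.

*Step 2: the product.* Let $p$ be the law of $LM$ independent blocks with law $p_0$, arranged in $L$ groups of $M$ blocks. Let $q$ be a strictly positive MTP2 law of order at most $k$ on the same coordinates. Write $h=\log(q/p)$ on the support of $p$, and let $Z\sim p$. Since $\mathbb Ee^{h(Z)}\le1$,
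$$1-\tfrac12\|p-q\|_1=\mathbb E\min(1,e^{h(Z)})\le\frac2m+\Pr\big(|h(Z)|\le\log m\big). \tag{10}$$

For a block $i$ and $v\in Y$, let $\Delta_{i,v}$ be the change in $h$ when block $i$ is changed from $0$ to $v$. Because $q$ is MTP2 and $p$ is a product, $\Delta_{i,v}$ is a nondecreasing function of the other blocks. Let $\sigma_{i,v}$ equal $1$ when $\Delta_{i,v}>\gamma$, equal $-1$ when $\Delta_{i,v}<-\gamma$, and equal $0$ otherwise. It too is nondecreasing. Apply (9) to the restriction of $\log q$ to block $i$. For every $i$ and every supported value of the other blocks, some $\sigma_{i,v}$ is nonzero.

*Step 3: freezing the signs.* Independently of $Z$, select one uniformly random block from each group, and call the selected set $R$. Let $Z^-$ and $Z^+$ result from overwriting the selected blocks by $0$ and by $1$ respectively.

Within one group, overwriting a random block by $u\in Y$ produces a law with density $N_u/(Mp_0(u))$ relative to $p_0^{\otimes M}$. Here $N_u$ counts the blocks equal to $u$. By the binomial variance, the $\ell^1$ distance between these two laws is at most $(M\rho)^{-1/2}$.

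Condition on the selected block $i$ in one group. The function $\sigma_{i,v}$ ignores that block and is bounded by $1$ in absolute value. Adding the distances over the other groups gives
$$\mathbb E\big[\sigma_{i,v}(Z^+)-\sigma_{i,v}(Z^-)\big]\le2L(M\rho)^{-1/2}.$$
The integrand is a nonnegative integer. By a union bound, outside an event of probability at most $2L^2\rho^{-3/2}M^{-1/2}$, we have
$$\sigma_{i,v}(Z^-)=\sigma_{i,v}(Z^+)\qquad(i\in R,\ v\in Y). \tag{11}$$

*Step 4: anticoncentration.* Event (11) depends only on $R$ and the unselected blocks. Condition on values of these for which it holds. By monotonicity, each $i\in R$ has a cell $v_i\ne0$ for which $\sigma_{i,v_i}$ is a nonzero constant, whatever supported values the selected blocks take.

The selected blocks are still independent with law $p_0$. Generate block $i$ as a mixture whose first component, of weight $2\rho$, is uniform on $\{0,v_i\}$. The number $J$ of blocks using this component is binomial with parameters $L$ and $2\rho$. Condition also on which blocks these are and on the values of the rest.

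Now $h$ is a function on a uniform $J$-dimensional cube. After orienting each coordinate by its sign, $h$ increases by more than $\gamma$ along every upward edge. So the set $\{|h|\le\log m\}$ is a union of at most $1+2\gamma^{-1}\log m$ antichains. By Sperner's theorem, each has probability at most $2^{-J}\binom J{\lfloor J/2\rfloor}\le(J+1)^{-1/2}$. Also
$$\mathbb E(J+1)^{-1/2}\le\big(\mathbb E(J+1)^{-1}\big)^{1/2}\le(2\rho L)^{-1/2}.$$
Together with (10), these estimates give
$$1-\tfrac12\|p-q\|_1\le\frac2m+\frac{1+2\gamma^{-1}\log m}{\sqrt{2\rho L}}+\frac{2L^2}{\rho^{3/2}\sqrt M}.$$

Both $1/\rho$ and $1/\gamma$ are bounded by polynomials in $m$. Choose $L$, and then $M$, as sufficiently large fixed powers of $m$. For large $m$, the right side is at most $4/m$, and the number of coordinates is at most $m^C$ for an absolute constant $C$.

Given large $n$, take $m=\lfloor n^{1/C}\rfloor$ and pin any remaining coordinates of $p$ to zero. The argument is unaffected, since it uses only the values of $q$ on that face and the fact that their sum is at most one. The theorem follows with $c=1/(3C)$. ∎

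**Disclosure.** This note was written by an AI system. It has not been refereed or checked by a proof assistant. No proof depends on a computer calculation.
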